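# Joint Dimensionality Reduction for Two Finite Populations: The Sample Threshold for Every Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Data with two feature vectors usually come from two finite populations (e.g., genes and diseases), so one vector can occur in several labeled pairs. This paper determines how many random pairs must be labeled to estimate the two linear embeddings efficiently. The features are Gaussian and the link is arbitrary and unknown. The dimensions, sparsity levels and population sizes are arbitrary powers of a parameter $n$. We define a margin in terms of the Hermite coefficients that the link induces on small graphs. When the margin is positive, a polynomial-time algorithm recovers both embeddings. When it is negative, outside three boundary cases, no estimator whose degree in the features is a small power of $n$ does so, however it processes the labels. The resulting laws show that reusing a vanishing fraction of the vectors can change the exponent of the sample complexity.

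## 1 Introduction

Supervised dimensionality reduction looks for a few linear combinations of the features that carry all the information about a label. Li and Bresler [1] posed this problem for two feature vectors, of dimensions $n_1$ and $n_2$, whose embeddings determine the law of the label through an unknown link. For Gaussian features and links with a nonsingular cross moment, they recover the embeddings from about $n_1+n_2$ samples. When only $s_1$ and $s_2$ variables are active, they need about $s_1s_2$.

That analysis draws fresh vectors for every label. In applications the vectors belong to populations of sizes $N_1$ and $N_2$, and $m$ of the pairs are labeled. For instance, the method was later applied to 40854 labeled pairs among 2358 diseases and 2020 genes [2]. Labels that share a vector are dependent, and the dependence carries information that no single label has. This paper finds the value of that information for every link. Up to factors $n^{o(1)}$, the results are as follows.

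1. The sign of one quantity $\Gamma$ decides the problem. If $\Gamma>0$, a polynomial-time algorithm recovers both embeddings (*Section 2*). If $\Gamma<0$, all low-degree estimators fail, apart from three boundary cases (*Section 3*).
2. For a family of links that need $n^{k/2}$ independent pairs in dimension $n$, populations of size $N$ lower the threshold to $\min\{n^{k/2},\,n(N/n)^{(k-2)/(2k-3)}\}$. At this threshold almost all labeled pairs are still disjoint (*Section 3*).
3. For variable selection with logistic or one-bit bilinear links, and $N_i\gg s_i$, the threshold is $s_1+s_2+\prod_{i}\min\{s_i,\sqrt{n_i},\sqrt{N_i}\}$ (*Section 4*).

For one feature vector and independent samples, the efficient sample complexity is governed by the generative exponent [3] and the generative leap [4]. See [5] for spherical features and [6] for sparse single-index models. The closest of these works is [4], whose iterated unfolding of Hermite tensors we build on. Finite populations are studied in inductive matrix completion, with bilinear links [7, 8] or one-layer networks with a known activation [9, 10]. A statistical physics analysis of a related block model appears in [11]. To our knowledge, no earlier work gives the threshold for a general link on finite populations.

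Several ideas are borrowed. That weak side information can start a tensor power iteration was observed in [12]. Our variance bound follows the classical one for subgraph counts [13]. The lower bound adapts the cumulant recursion of [14] and the orthogonal expansions of [15], and it uses a gluing argument from graph limit theory [16].

### 1.1 Pairs That Share a Vector

Consider $y=\operatorname{sign}(u^Ta)\operatorname{sign}(v^Tb)$ with unit vectors $u,v$. The estimator of [1] averages $y\,ab^T$, which has mean $\frac2\pi uv^T$, over the $m$ labels. If $(a,b)$ and $(a',b)$ have labels $y$ and $y'$, then also
$$\mathbb E[yy'\,aa'^T]=\tfrac2\pi uu^T.$$
There are about $m^2/N_2$ such paths of length two, and every other small graph gives a further statistic. Copies of a graph can overlap, so the accuracy of its statistic depends on all of its subgraphs. Moreover, a poor estimate from one graph can sharpen the estimate from another. The margin $\Gamma$ accounts for both effects.

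### 1.2 Learning with Two Populations

Population $i\in\{1,2\}$ has $N_i$ entities. Entity $v$ has an observed feature vector $x_v\sim N(0,I_{n_i})$, independent of the others, and a latent vector $z_v=U_i^Tx_v$. The unknown matrix $U_i\in\mathbb R^{n_i\times r_i}$ has orthonormal columns and at most $s_i$ nonzero rows. The unstructured case is $s_i=n_i$.

Each of the $N_1N_2$ pairs is labeled independently with probability $\rho=m/(N_1N_2)\le1$. Given the features, the labels are independent, and the pair $(v,v')$ receives $y\sim p(\cdot\mid z_v,z_{v'})$.

The link $p$ is any Markov kernel with values in $\mathbb R$. We write $F_q(z,z')=\mathbb P[y\le q\mid z,z']$. Without loss of generality the link is *minimal*: neither argument can be replaced by its projection onto a proper subspace. The link and the ranks $r_i\ge1$ are fixed, while $n\to\infty$ and
$$n_i=n^{d_i+o(1)},\qquad s_i=n^{\sigma_i+o(1)},\qquad N_i=n^{\nu_i+o(1)},\qquad m=n^{\mu+o(1)},$$
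with positive exponents. Put $\kappa_i=\min\{\sigma_i,d_i/2\}$. We drop the index $i$ from $U_i,r_i,s_i,d_i,\sigma_i,\kappa_i$ when the population is clear.

If $\min_i\nu_i>2\mu$, then with high probability (w.h.p.) no entity is reused, and we are back in the setting of [1].

## 2 Dimensionality Reduction

**Patterns.** A pattern $H$ is a finite simple bipartite graph whose sides are assigned to the two populations. Let $e(H)$ be its number of edges, and $\nu_v$ the size exponent of the population of vertex $v$. The labeled pairs contain $n^{\mu_H+o(1)}$ copies of $H$ in expectation, where
$$\mu_H=\sum_v\nu_v-e(H)(\nu_1+\nu_2-\mu)=e(H)\Big(\mu-\frac{\nu_1+\nu_2}2\Big)+\sum_v\nu_v\Big(1-\frac{\deg v}2\Big).\tag{1}$$
We give the vertices of $H$ independent standard Gaussian latent vectors, and draw a label on each edge from the link.

**Words.** Fix an orthonormal basis of each $\mathbb R^{r_i}$. A *letter* $(v,c)$ is a vertex together with a basis vector of its population. A *word* $w=((v_1,c_1),\dots,(v_k,c_k))$ is a nonempty sequence of letters, and its first letter is its *head*. Put
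$$\mathrm{He}_w=\prod_{(v,c)}\mathrm{He}_{j(v,c)}(c^Tz_v),$$
where $j(v,c)$ is the multiplicity of the letter and $\mathrm{He}_j$ is the monic Hermite polynomial. The word is *visible* if $\mathbb E[\mathrm{He}_w\mid\text{labels of }H]$ is not almost surely zero.

**Prices.** A *level assignment* $\ell$ consists of the two bases and numbers $\ell(c)\in[0,\kappa]$, one per basis vector, not all zero. Informally, the direction $Uc$ is known up to squared correlation $n^{-\ell(c)}$. A letter other than the head has price $\ell(c)$. The head has price
$$\eta(c)=\min\{\sigma,\ d-\ell(c)\}.$$
Note that
$$\ell(c)\le\eta(c)\le\sigma,\qquad \eta(c)+\ell(c)\le2\kappa\le d.\tag{2}$$
The *surplus* of a subgraph $H'\subseteq H$ is $\mu_{H'}$ minus the total price of the letters on its vertices. The *margin* is
$$\Gamma=\inf_{\ell}\ \sup_{(H,w)}\ \min_{H'\subseteq H}\ \operatorname{surplus}(H').\tag{3}$$
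The supremum runs over patterns and visible words whose head has positive level. The minimum runs over nonempty connected subgraphs, including single vertices.

**The estimator.** Fix a pattern $H$, thresholds $q_e$ on its edges, and vertices $v_1,\dots,v_k$, possibly repeated. Let $\mathrm{He}(x_{v_1},\dots,x_{v_k})$ be the Hermite tensor. It is obtained from $x_{v_1}\otimes\dots\otimes x_{v_k}$ by replacing, in every entry, each power $x_{v,p}^j$ by $\mathrm{He}_j(x_{v,p})$. For a batch of entities, define
$$\widehat X=\rho^{-e(H)}\operatorname*{avg}_{\iota}\ \prod_{e}\mathbf 1(\iota e\text{ is labeled},\ y_{\iota e}\le q_e)\ \mathrm{He}(x_{\iota v_1},\dots,x_{\iota v_k}),$$
where $\iota$ runs over the injective maps of the vertices into the batch that respect populations. We view $\widehat X$ as a matrix whose rows are indexed by the first mode. Given square matrices $W_2,\dots,W_k$, and copies $\widehat X',\widehat X''$ from two fresh batches, the *update* is
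$$W=\widehat X'\,(W_2\otimes\dots\otimes W_k)\,\widehat X''^T.\tag{4}$$
To *prune* $W$, compute $\lceil\log^2n\rceil$ further copies from fresh batches and take the median of each diagonal entry. Let $J$ index the $s$ largest medians, and set $W$ to zero outside $J\times J$.

The procedure uses $r_i$, $s_i$, $m$ and an integer $L$. It does not use the link.

*Step 1.* Split each population into $\lceil\log^3n\rceil$ equal groups, and pair the groups into independent batches. A *seed* is a matrix $Z\in\mathbb R^{n_i\times r}$ with at most $r$ nonzero rows, whose entries are multiples of $1/n$ bounded by $\sqrt{rs}$. For each pair of seeds, start one list per population with $I$ and $ZZ^T$, and run Step 2.

*Step 2.* Perform $L$ rounds on fresh batches. In each round, add to the lists all updates and pruned updates for which $H$ has at most $L$ vertices, $k\le L$, the $q_e$ are among the first $L$ rationals, and each $W_t$ is a sum of distinct listed matrices.

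*Step 3.* For every sum of distinct matrices from one list, take the top $r$ left singular vectors as a candidate. Choose a pair $(\widehat U_1,\widehat U_2)$ by validation on an unused batch, as described in Lemma 3.

**Theorem 1.** *If $\Gamma>0$, then for every large enough constant $L$, depending only on the link and the exponents, the procedure runs in time polynomial in $n$ and*
$$\sup_{U_1,U_2}\ \max_i\ \mathbb E\,\|\widehat U_i\widehat U_i^T-U_iU_i^T\|_{\mathrm F}\longrightarrow0.$$

## 3 Optimal Sample Complexity

The next result shows that (3) is also the limit of low-degree estimation. The estimator may know the link, and its use of the labels is unrestricted.

**Theorem 2.** *Suppose $\Gamma<0$ and $\mu\notin\{\nu_1,\nu_2,\frac{\nu_1+\nu_2}2\}$. There are $c_0>0$, a population $i$, and a prior on admissible $(U_1,U_2)$ with the following property. Let the entries of $\widehat P$ be polynomials of degree at most $n^{c_0}$ in the features, whose coefficients are arbitrary functions of the set of labeled pairs and of the labels. Then*
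$$\mathbb E\,\|\widehat P-U_iU_i^T\|_{\mathrm F}^2\ge1-o(1).$$

The margin is nondecreasing in $\mu$. It rises by at least $t$ when $(\nu_1,\nu_2,\mu)$ moves by $(t,t,2t)$, so it vanishes at most once on each such line. The two theorems therefore decide all exponents outside a thin set.

**Corollary 1.** *Let $n_i=s_i=n$ and $N_1=N_2=n^\nu$, with $\nu>1$.*

*(a) Every link of the form $p(\cdot\mid z-z')$ has $\Gamma>0$ when $\mu>(1+\nu)/2$.*

*(b) Let $r_1=r_2=1$, and let the link be symmetric in its two arguments. Suppose that the shortest visible word on one edge has length $k\ge3$, and that some one-letter word is visible on a path with two edges. Then $\Gamma>0$ for $\mu>\mu^*$ and $\Gamma<0$ for $\mu<\mu^*$, where*
$$\mu^*=\min\Big\{\frac k2,\ \ 1+\frac{(k-2)(\nu-1)}{2k-3}\Big\}.$$
*Such links exist for every $k\ge3$.*

For $k=3$ and $N=n^2$, the threshold is $m=n^{4/3}$. The disjoint pairs alone are too few, since $n^{3/2}$ of them would be needed. The reused entities alone are also too few, since there are only about $n^{2/3}$ of them. Together they suffice.

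## 4 Variable Selection

Let $r_1=r_2$, $y\in\{\pm1\}$ and $\mathbb E[y\mid z,z']=g(z^Tz')$, where $g$ is odd and $\mathbb E[g(z^Tz')\,z^Tz']\ne0$. This covers the logistic and indicator links of [1] with a bilinear score.

**Corollary 2.** *Put $\chi_i=\min\{\sigma_i,d_i/2,\nu_i/2\}$ and $\mu^*=\max\{\sigma_1,\sigma_2,\chi_1+\chi_2\}$. If $\mu>\mu^*$ and $\nu_i>\sigma_i$ for both $i$, then $\Gamma>0$. If $\mu<\mu^*$, or $\nu_i<\sigma_i$ for some $i$, then $\Gamma<0$.*

Thus the product $s_1s_2$ of [1] is the threshold whenever $s_i^2\le\min\{n_i,N_i\}$ for both $i$. Smaller populations lower it. When $N_i$ is only slightly larger than $s_i$, it approaches $s_1+s_2$, the order of the number of degrees of freedom.

## 5 Discussions

### 5.1 Regimes of the Labeled Graph

Let $N_1\ge N_2$. For $m\ll N_2$, the labeled pairs form small trees. For $N_2\ll m\ll\sqrt{N_1N_2}$, the entities of population 2 have many labels each but are rarely connected to one another. This regime includes multi-task learning, with population 2 as the tasks. For $m\gg\sqrt{N_1N_2}$, long paths allow distant entities to be compared. The algorithm treats these regimes alike. The lower bound needs a separate argument for each (Lemma 4).

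### 5.2 Limitations

The results identify exponents only. They leave open constants, logarithmic factors, growing ranks and the excluded boundary values. The degree of the running time depends on the link and the exponents.

Theorem 2 is unconditional, but it concerns low-degree estimators and not all efficient algorithms. For some noiseless real-valued links, lattice methods outperform low-degree predictions [17].

## 6 Proofs

Constants $C$ may depend on the link and the exponents, and may change from line to line.

### 6.1 Proof of Theorem 1

Define
$$\Theta=\mathbb E\Big[\prod_e\mathbf 1(y_e\le q_e)\,\mathrm{He}(z_{v_1},\dots,z_{v_k})\Big].$$
A word is visible exactly when $\langle\Theta,c_1\otimes\dots\otimes c_k\rangle\ne0$ for some rational thresholds. For $H'\subseteq H$, let $\Pi_{H'}$ be the projection that applies $UU^T$ to every mode $t$ with $v_t\notin H'$.

**Lemma 1.** *We have $\mathbb E\widehat X=(U\otimes\dots\otimes U)\Theta$ and*
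$$\operatorname{Cov}(\widehat X)\preceq n^{o(1)}\sum_{\emptyset\ne H'\subseteq H}n^{-\mu_{H'}}\,\Pi_{H'}.$$

*Proof.* The generating function of the Hermite polynomials satisfies
$$\mathbb E\big[e^{t^Tx-\|t\|^2/2}\mid U^Tx=z\big]=e^{(U^Tt)^Tz-\|U^Tt\|^2/2}.\tag{5}$$
So conditioning on $z_v$ replaces the Hermite tensor of $x_v$ by that of $z_v$, with $U$ applied to each mode. This gives the mean.

Fix a tensor $A$. The terms of $\langle\widehat X,A\rangle$ indexed by $\iota$ and $\iota'$ are independent unless their images share an entity. Let the shared entities and edges be the image of $H'$ under $\iota$, and of $H''$ under $\iota'$. Then $\mu_{H'}=\mu_{H''}$.

Condition on the labeled pairs, the labels, all latent vectors and the shared features. The two Hermite factors become independent. Their conditional means are obtained by replacing $A$ with $\Pi_{H'}A$ and $\Pi_{H''}A$. Bound the indicators by the event that all edges are labeled, which is independent of the features. Since $\mathbb E\langle\mathrm{He},A\rangle^2\le k!\|A\|_{\mathrm F}^2$, the covariance of the two normalized terms is at most
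$$k!\,\rho^{-e(H')}\,\|\Pi_{H'}A\|_{\mathrm F}\|\Pi_{H''}A\|_{\mathrm F}.$$
The fraction of pairs $(\iota,\iota')$ with this overlap is at most $n^{-\sum_{v\in H'}\nu_v+o(1)}$. Sum over overlaps and use $2ab\le a^2+b^2$. ∎

Let $G\succeq0$ be fixed. We say that a random matrix $W$ *has limit $G$ at level $\lambda>0$* if, w.h.p.,
$$U^TWU=G+o(1),\qquad\|U^TW\|_{\mathrm F}^2+\|WU\|_{\mathrm F}^2\le n^{\lambda+o(1)},\qquad\|W\|_{\mathrm F}^2\le n^{2\lambda+o(1)}.$$
It *has limit $G$ at level $0$* if $\|W-UGU^T\|_{\mathrm F}=o(1)$ w.h.p. This implies the three bounds with $\lambda=0$. When matrices are added, their limits add and the larger level applies.

**Lemma 2.** *Let $W_t$ have limit $G_t$ at level $\lambda_t$, for $2\le t\le k$. Suppose that $\mu_{H'}-\sum_{t\ge2:\,v_t\in H'}\lambda_t$ is at least $\epsilon>0$ for all nonempty $H'\subseteq H$, and at least $\theta>0$ when $v_1\in H'$. Put $G=\Theta(G_2\otimes\dots\otimes G_k)\Theta^T$.*

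*(a) If $\theta<d$, the update (4) has limit $G$ at level $d-\theta$.*

*(b) If $\theta>\sigma$, the pruned update has limit $G$ at level $0$.*

*Proof.* Condition on the $W_t$. The mean of $W$ is $\overline W=U(G+o(1))U^T$. By Lemma 1 and independence,
$$\operatorname{Cov}(\widehat X'\otimes\widehat X'')\preceq n^{o(1)}\sum_{(H',H'')\ne(\emptyset,\emptyset)}n^{-\mu_{H'}-\mu_{H''}}\,\Pi_{H'}\otimes\Pi_{H''},$$
where $\mu_\emptyset=0$. After this projection, $W_t$ has squared norm at most $n^{j\lambda_t+o(1)}$, where $j$ counts how many of $H',H''$ contain $v_t$. Hence, for unit vectors $a,b$,
$$\mathbb E\big(a^T(W-\overline W)b\big)^2\le n^{o(1)}\Big[n^{-2\theta}+n^{-\theta}\big(\|U^Ta\|^2+\|U^Tb\|^2\big)+n^{-\epsilon}\|U^Ta\|^2\|U^Tb\|^2\Big].\tag{6}$$
Sum (6) over an orthonormal basis that extends the columns of $U$. Markov's inequality then gives (a).

For (b), let $U^{(j)}$ be row $j$ of $U$. By (6) and the inequalities of Chebyshev and Hoeffding, w.h.p. every median differs from $(UGU^T)_{jj}$ by at most
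$$n^{o(1)}\big(n^{-\theta}+n^{-\theta/2}\|U^{(j)}\|\big)+o(1)\|U^{(j)}\|^2.$$
Since $\theta>\sigma$, these errors sum to $o(1)$ over any $s$ indices. So $J$ captures all but $o(1)$ of the trace of $UGU^T$. This matrix is positive semidefinite, so restricting it to $J\times J$ changes it by $o(1)$ in Frobenius norm. Finally, $J$ is independent of $W$, and the sum of (6) over $J\times J$ is $o(1)$. ∎

**Lemma 3.** *Suppose that among polynomially many candidate pairs, independent of the validation batch, one has subspace error $o(1)$. Then a pair with error $o(1)$ can be selected w.h.p. in polynomial time.*

*Proof.* Take a maximal set of disjoint labeled pairs in the batch, chosen without looking at features or labels. It has $n^{\Omega(1)}$ elements w.h.p. Indeed, for small $c>0$, each of $n^c$ disjoint equal sub-batches contains a labeled pair w.h.p.

Draw an independent $q\sim N(0,1)$ for each chosen pair. Let $h_1,h_2,\dots$ enumerate the rational piecewise linear Lipschitz functions $\mathbb R^{r_1+r_2+1}\to[0,1]$. Select the candidate and the index $j\le\log n$ that minimize the empirical mean of
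$$\big(\mathbf 1(y\le q)-h_j(\widehat U_1^Tx_v,\widehat U_2^Tx_{v'},q)\big)^2.$$
By Hoeffding's inequality, all empirical risks are within $o(1)$ of their means w.h.p. The rotations of $F$ form a compact subset of Gaussian $L^2$, which the $h_j$ approximate uniformly. So the good candidate has excess risk $o(1)$, and hence so does the selected one.

Let $R=\operatorname{diag}(\widehat U_1^TU_1,\widehat U_2^TU_2)$, and let $A_j(q)$ be the normalized Hermite coefficient tensors of $F_q$. Every predictor based on this candidate has excess risk at least
$$\Psi(R)=\sum_j\mathbb E_q\big[\|A_j\|_{\mathrm F}^2-\|R^{\otimes j}A_j\|_{\mathrm F}^2\big].$$
The function $\Psi$ is continuous on the compact set of block diagonal contractions. If $\Psi(R)=0$, the link depends only on the projection onto the fixed space of $R^TR$. That space is a product of two subspaces, so minimality forces $R^TR=I$. Hence $R^TR\to I$ for the selected pair. ∎

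*Proof of Theorem 1.* The identity has limit $I_r$ at level $d/2$.

Let $U_J$ be an $r\times r$ submatrix of $U$ with largest absolute determinant. By Cramer's rule, the entries of $UU_J^{-1}$ are bounded by one, so $\|U_J^{-1}\|_{\mathrm F}\le\sqrt{rs}$. Place $U_J^{-T}$ in the rows $J$ and round toward zero. This gives a seed with $U^TZ=I_r+o(1)$, so $ZZ^T$ has limit $I_r$ at level $\sigma$. Consider the run with these seeds.

We track a finite collection of listed matrices with known limits and levels, starting with these. For each population, let $E(\lambda)$ be the sum of the ranges of the limits at levels at most $\lambda$. These spaces are nested, and $E(\kappa)=\mathbb R^r$. Choose an orthonormal basis adapted to them, and let $\ell(c)$ be the least $\lambda$ with $c\in E(\lambda)$.

Suppose $\ell$ is not identically zero. By (3), there is a visible word with $\ell(c_1)>0$ for which all connected subgraphs have surplus greater than $\Gamma/2$. Surplus is additive over components, so this holds for all nonempty subgraphs. Choose rational thresholds that witness visibility.

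Let $W_t$ be the sum of the tracked matrices of level at most $\ell(c_t)$ in the population of $v_t$. Its limit dominates a positive multiple of $c_tc_t^T$. Therefore the matrix $G$ of Lemma 2 satisfies $c_1^TGc_1>0$. Since $c_1\perp E(\lambda)$ for $\lambda<\ell(c_1)$, the range of $G$ lies in none of these spaces. There are two cases.

- If $\eta(c_1)+\Gamma/2\ge\sigma$, then Lemma 2(b) applies, because the surplus bound is strict. So $\dim E(0)$ increases.
- Otherwise $\eta(c_1)=d-\ell(c_1)$, and Lemma 2(a) gives level $\ell(c_1)-\Gamma/2>0$. So $\int_0^\kappa(r-\dim E(\lambda))\,d\lambda$ decreases by at least $\Gamma/2$.

After boundedly many steps, $E(0)=\mathbb R^r$ for both populations. The choices made depend only on the link and the exponents, so Step 2 contains them when $L$ is large.

The tracked matrices of level $0$ now sum to $UGU^T+o(1)$ for a fixed $G\succ0$. Their top singular subspace is therefore consistent, and Lemma 3 applies. The argument holds along every sequence of admissible $(U_1,U_2)$, which gives uniformity. There are polynomially many seeds, and each run computes $n^{o(1)}$ tensors of bounded order. ∎

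### 6.2 Proof of Theorem 2

Since $\Gamma<0$, we can fix $\ell$ and $\epsilon_0>0$ such that

> (∗) every visible word whose head has positive level has a connected subgraph of surplus at most $-\epsilon_0$.

Call a basis vector *hidden* if its level is positive, and call a word hidden if all its basis vectors are. Let $z_v^0$ be the coordinates of $z_v$ of level zero. Let $\mathcal G$ be the graph of labeled pairs, on which we condition throughout. The first lemma reveals just enough about the latent vectors to split their conditional moments into small pieces.

**Lemma 4.** *There are $\epsilon,C>0$, a function $\xi$ of the latent vector for each population, and an event for $\mathcal G$ of probability $1-o(1)$, on which the following holds. Let $Y$ consist of all labels, all $z_v^0$ and all $\xi(z_v)$, and put $M(w)=\mathbb E[\mathrm{He}_w\mid Y]$. Every hidden word $w$ on $\mathcal G$ can be partitioned into subwords, called units, with two properties.*

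*(i) For every subword $w'$ of $w$, we have $M(w')=\prod_{\text{units }u}M(w'\cap u)$, where $M(\emptyset)=1$.*

*(ii) Call a unit live if it splits into subwords none of which has $M=0$ almost surely. For any hidden $c_1,\dots,c_k$, the number of $(v_1,\dots,v_k)$ for which the letters $(v_t,c_t)$ form a live unit is at most*
$$(Ck)^{Ck}\,n^{\eta(c_1)+\ell(c_2)+\dots+\ell(c_k)-\epsilon k}.$$

*Proof.* Assume $\nu_1\ge\nu_2$. Attaching a new vertex of population $i$ to a pattern by one edge changes its exponent by $\gamma_i$, where
$$\gamma_1=\mu-\nu_2\ \ge\ \gamma_2=\mu-\nu_1.$$
By assumption, none of $\gamma_1,\gamma_2,\gamma_1+\gamma_2$ is zero.

In each case below, $\xi$ is a countable list of bounded functions. Each unit $u$ sits on a tree $T\subseteq\mathcal G$, and on subwords of $u$ the function $M$ depends only on the part of $Y$ carried by $T$.

Suppose $u$ is live, and choose any of its letters as head. Take the piece of the splitting that contains the head. By completeness of the Hermite polynomials and the monotone class theorem, we can append letters of level zero to that piece to get a word $w^*$ with
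$$\mathbb E\Big[\mathrm{He}_{w^*}\prod_{e\in T}\mathbf 1(y_e\le q_e)\prod_{v\in T}P_v\Big]\ne0,\tag{7}$$
for some thresholds $q_e$ and monomials $P_v$ in the entries of $\xi(z_v)$. We show that this implies
$$\mu_T\le\operatorname{price}(u)-\epsilon_0.\tag{8}$$

*Case 1: $\gamma_1<0$.* By (1), the expected number of cycles tends to zero, and large trees have negative exponent. So w.h.p. $\mathcal G$ is a forest with components of bounded size. Let $\xi$ be empty. A unit consists of the letters in one component $T$, and (i) holds by independence.

By (7), $w^*$ is visible on $T$, so (∗) gives a subtree of surplus at most $-\epsilon_0$. Growing it to $T$ and adding the other letters of $u$ only lowers the surplus. This proves (8).

*Case 2: $\gamma_1>0>\gamma_1+\gamma_2$.* Again $\mathcal G$ is a forest w.h.p. Call an entity of population 1 with degree one a *leaf*. Call the components that remain after deleting the leaves *cores*. A core with $h\ge1$ vertices of population 2 has at most $h-1$ of population 1. Its exponent is thus at most $\nu_2+(h-1)(\gamma_1+\gamma_2)$. It also contains trees of the same kind for every smaller $h$. So w.h.p. all cores have bounded size.

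For population 1, let $\xi$ be empty. For population 2, let $\xi(z')$ list the functions
$$\mathbb E[\mathbf 1(y\le q)\,\mathrm{He}_{a}(z)\mid z'],$$
where $q$ is rational and $a$ is a word on one vertex of population 1, possibly empty, with total level at most $\gamma_1$. Letters of level zero can be appended to $a$ freely. So, for hidden or empty $a$ of this kind, $\xi(z')$ determines the signed measure
$$A\mapsto\mathbb E\big[\mathrm{He}_a(z)\,\mathbf 1((y,z^0)\in A)\mid z'\big].$$
Taking $a$ empty shows that, given $\xi(z')$, the data $(y,z^0)$ of a leaf are independent of $z'$. Taking Radon–Nikodym derivatives shows that $\mathbb E[\mathrm{He}_a(z)\mid z',y,z^0]$ is a function of $(\xi(z'),y,z^0)$.

Given $w$, call a leaf *light* if its letters have total level at most $\gamma_1$, and *heavy* otherwise. The letters on a light leaf form a unit, whose tree is the edge at that leaf. The letters on a core and its heavy leaves form a unit, whose tree is the core with those leaves. Given $Y$, the cores are independent. Given also the latent vectors of the cores, the leaves are independent, and light leaves contribute $Y$-measurable factors. This proves (i).

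Realize each factor of each $P_v$ in (7) by attaching to $v$ an auxiliary leaf that carries the corresponding word $a$. The enlarged word is visible, so (∗) gives a subtree of surplus at most $-\epsilon_0$. This subtree is not a single auxiliary leaf, whose surplus is at least $\nu_1-\gamma_1\ge0$. Deleting its auxiliary leaves does not raise its surplus.

Now add the other letters of $u$, and grow the subtree to $T$. For a light leaf, the subtree already contains the leaf, since the other vertex alone has surplus $\nu_2>0$. Adding that vertex contributes $\gamma_2<0$. For a core, an added heavy leaf costs more than $\gamma_1$. Every other added vertex of population 1 has an added child of population 2, and $\gamma_1+\gamma_2<0$. The remaining added vertices contribute $\gamma_2<0$. In total the surplus does not rise, which proves (8).

*Case 3: $\gamma_1+\gamma_2>0$.* For rational $q$, write the singular value expansion
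$$F_q(z,z')=\sum_j\omega_jf_j(z)f_j'(z'),\qquad\omega_j>0.$$
Here $\sum_j\omega_j^2\le1$ and $|\omega_jf_j|,|\omega_jf_j'|\le1$. For population 2, let $\xi$ list all the $f_j'$, over all $q$. For population 1, let it list all the $f_j$ if $\gamma_2>0$, and be empty otherwise.

Where $\xi$ is listed, the link depends on the latent vector only through $\xi$. So the latent vectors are independent given $Y$. A unit consists of the letters on one entity, and (i) follows. Its tree is that entity alone, except for population 1 when $\gamma_2<0$. In that case it is the star of the entity, and w.h.p. these stars have bounded size.

Take two copies of $T$, each carrying $w^*$, with the head in the first. For each factor of each $P_v$ in (7), join the two copies of $v$ by a new path of length $2l\ge4$. Give all edges of this path the threshold $q$ of the factor. Integrating out the path gives the uniformly convergent kernel $\sum_j\omega_j^{2l}f_j\otimes f_j$, or the same with $f_j'$.

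The coefficient of the doubled word is therefore a sum of squares with positive weights. One of these is the square of (7), so the doubled word is visible. Let $H'$ be the subgraph given by (∗). By (1),
$$\mu_{H'}\ge\tfrac12(\gamma_1+\gamma_2)\,e(H')-C,$$
with $C$ independent of $l$. The total price does not depend on $l$ either. For large $l$, then, $H'$ contains no whole new path.

By (1), a segment of a new path has positive exponent, so $H'$ meets a copy of $T$. A segment hanging from that copy adds $\gamma_1,\ \gamma_1+\gamma_2,\dots$ to the exponent, or $\gamma_2,\ \gamma_2+\gamma_1,\dots$. All these values are positive, since the second kind occurs only if $\gamma_2>0$.

Deleting the segments leaves a subtree of one copy with surplus at most $-\epsilon_0$. By (2), pricing that copy's first letter as a head can only lower the surplus. So does growing the subtree to the whole star. This proves (8).

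*Counting.* Every hidden letter has price at least the smallest positive level. Sums of levels form a discrete set, so a heavy leaf with $j$ letters has price at least $\gamma_1+\epsilon'j$, for a fixed $\epsilon'>0$. Apart from heavy leaves, $T$ has bounded size. After decreasing $\epsilon'$, a unit with $k$ letters thus satisfies $\operatorname{price}(u)-\mu_T\ge\epsilon'k-C$. Together with (8), this gives
$$\operatorname{price}(u)-\mu_T\ge3\epsilon k$$
for all live units and some $\epsilon>0$.

By Markov's inequality, w.h.p. each of the finitely many bounded trees $T_0$ has at most $n^{\mu_{T_0}+\epsilon}$ copies. In Case 2, a Chernoff bound shows that w.h.p. each entity of population 2 has at most $n^{\gamma_1+\epsilon}$ leaves. So $T$ has at most $n^{\mu_T+2\epsilon k}$ copies. There are at most $(Ck)^{Ck}$ choices for the shape of $T$ and the positions of the letters. This proves (ii). ∎

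**The prior.** Fix a small $\delta>0$. For each population put
$$S=\lfloor n^{\sigma-\delta}\rfloor,\qquad B=\lceil n^{d-\sigma+\delta/2}\rceil,$$
and let $D=n^{\delta/4}$ be the degree. Allocate disjoint coordinates as follows.

- If $\ell(c)=0$, then $Uc$ is a fixed coordinate vector.
- If $c$ is hidden, it receives $S$ blocks of $B$ coordinates. Independently in each block, $Uc$ has one nonzero entry, at a uniform position, equal to $\pm S^{-1/2}$ with a uniform sign.

For large $n$ this prior is admissible. Write $u_p$ for the entry at block coordinate $p$. Add to $Y$ the feature coordinates outside the blocks. This does not change $M$, and $(U_1,U_2)$ is independent of the pair formed by $Y$ and the latent vectors.

Let $\alpha=(\alpha_{v,p})$ be a multi-index over entities and block coordinates. Define
$$h_\alpha=\prod_{v,p}\mathrm{He}_{\alpha_{v,p}}(x_{v,p}),\qquad u^\alpha=\prod_{v,p}u_p^{\alpha_{v,p}}.$$
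View $\alpha$ as $|\alpha|$ *incidences* $(v,p)$. Replacing each $p$ by its basis vector gives a hidden word $w(\alpha)$. By (5),
$$\mathbb E[h_\alpha\mid U_1,U_2,Y]=u^\alpha M(w(\alpha)).\tag{9}$$
Let $[\alpha]$ be the set of coordinates used by $\alpha$, and let $\alpha|_P$ be its restriction to the coordinates in $P$. Let $A_P$ be the event that $u_p=0$ for all $p\in P$.

Fix two *target* coordinates $p_1,p_2$ in distinct blocks of one hidden vector, and call these blocks the *roots*. Put $\tau=u_{p_1}u_{p_2}$, which is an entry of $UU^T$. Define $Y$-measurable numbers $b_\alpha$ recursively by
$$\sum_{P\subseteq[\alpha]}b_{\alpha|_P}\,\mathbb E[h_{\alpha-\alpha|_P}\mid A_P,Y]=\mathbb E[\tau h_\alpha\mid Y],\qquad|\alpha|\le D.\tag{10}$$

**Lemma 5.** *If $f$ is a polynomial of degree at most $D$ in the block features, with $Y$-measurable coefficients, then*
$$\mathbb E(f-\tau)^2\ge\mathbb E\tau^2-2\sum_{|\alpha|\le D}\mathbb E\,b_\alpha^2.$$

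*Proof.* For $|\beta|\le D$, put
$$\psi_\beta=\frac{h_\beta\,\mathbf 1(A_{[\beta]})}{\beta!\ \mathbb P(A_{[\beta]})}.$$
On $A_P$, the features in the coordinates $P$ are standard Gaussian and independent of everything else. Hence the $\psi_\beta$ are orthogonal given $Y$. Also $\mathbb E[\psi_\beta^2\mid Y]\le2$, because $D/B\to0$.

For the same reason, $\mathbb E[h_\alpha\psi_\beta\mid Y]$ vanishes unless $\beta=\alpha|_P$ for some $P\subseteq[\alpha]$. In that case it equals $\mathbb E[h_{\alpha-\beta}\mid A_P,Y]$. So (10) says that $\psi=\sum_\beta b_\beta\psi_\beta$ satisfies $\mathbb E[f\tau\mid Y]=\mathbb E[f\psi\mid Y]$. Therefore
$$\mathbb E(f-\tau)^2=\mathbb E(f-\psi)^2+\mathbb E\tau^2-\mathbb E\psi^2,$$
and $\mathbb E\psi^2\le2\sum_\beta\mathbb E\,b_\beta^2$. ∎

The *diagram* of $\alpha$ is a bipartite multigraph. Its nodes are the blocks that $\alpha$ uses and the units of $w(\alpha)$. Each incidence is an edge between its block and its unit.

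**Lemma 6.** *Let $|\alpha|=k\ge1$, and suppose $b_\alpha$ is not almost surely zero. Then every component of the diagram contains a root, every block other than a root has degree at least two, and every unit is live. Moreover,*
$$\mathbb E\,b_\alpha^2\le\mathbb E\tau^2\cdot(Ck)^{Ck}\prod_{p\in[\alpha]\setminus\{p_1,p_2\}}B^{-2}\prod_{\text{incidences}}S^{-1}.\tag{11}$$

*Proof.* Suppose $\alpha=\alpha'+\alpha''$, where $\alpha''$ is a component without a root. Consider the restrictions $\beta=\beta'+\beta''$ of $\alpha$ to sets of coordinates, split in the same way. We show by induction on $|\beta|$ that $b_\beta=0$ whenever $\beta''\ne0$.

In (10) for $\beta$, the terms with $P\subsetneq[\beta]$ meeting $[\beta'']$ vanish by induction. Consider the terms with $P\subseteq[\beta']$, and the right side. By (9), Lemma 4(i) and the independence of the blocks, each equals $\mathbb E[h_{\beta''}\mid Y]$ times the corresponding term of (10) for $\beta'$. They therefore cancel, leaving $b_\beta=0$.

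Next, unrolling (10) gives
$$b_\alpha=\sum(-1)^J\,\mathbb E[\tau h_{\alpha|_{P_0}}\mid Y]\prod_{j=1}^J\mathbb E[h_{\alpha|_{P_j}}\mid A_{P_0\cup\dots\cup P_{j-1}},Y].$$
The sum is over ordered partitions of $[\alpha]$ in which only $P_0$ may be empty. It has at most $(k+1)^k$ terms, and one of them must be nonzero. By (9) and the symmetry of the signs, every coordinate other than the targets then occurs an even number of times. By (9) and Lemma 4(i), every unit is live.

It remains to bound each term. Under the conditioning, any given coordinates are all nonzero with probability at most $\prod(2/B)$. Each incidence contributes $S^{-1/2}$. The factor $\tau$ contributes at most $S^{-1}B^{-2}\le(\mathbb E\tau^2)^{1/2}$.

Gaussian hypercontractivity [18] states that $\|f\|_q\le(q-1)^{j/2}\|f\|_2$ for polynomials of degree $j$ and $q\ge2$. So a word $w$ of length $j\le k$ has $\|M(w)\|_{2k}\le(2k)^j$. By Hölder's inequality, the product of the factors $M$ has $L^2$ norm at most $(2k)^k$. This proves (11). ∎

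*Proof of Theorem 2.* We have $b_0=\mathbb E\tau=0$. Group the other $\alpha$ with $b_\alpha\not\equiv0$ and $|\alpha|=k$ by *shape*. The shape records the basis vector of each incidence, which incidences share a coordinate, a block or a unit, and which lie in the roots or on the targets. There are at most $(Ck)^{Ck}$ shapes.

Fix a shape, and explore its diagram by breadth-first search from the roots. Declare the head of each unit to be the incidence through which the unit is reached. Consider a block with $h$ head incidences and $t$ other incidences, and let $\eta,\ell$ be the two prices of its basis vector. If the block is not a root, then $t\ge1$, since the incidence through which it is reached is not a head. Also $h+t\ge2$ by Lemma 6.

By Lemma 4(ii), the entities can be chosen in at most
$$(Ck)^{Ck}\,n^{-\epsilon k}\prod_{\text{blocks}}n^{h\eta+t\ell}$$
ways. There are at most $S$ choices for each block other than a root, and at most $B$ for each coordinate other than a target. Combine these counts with (11). A block other than a root contributes at most
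$$\frac SB\,S^{-h-t}\,n^{h\eta+t\ell}\ \le\ n^{2\delta(h+t)}\,n^{2\sigma-d-h(\sigma-\eta)-t(\sigma-\ell)}.$$
By (2), the last exponent is at most $\eta+\ell-d\le0$ if $h\ge1$, and at most $2\ell-d\le0$ if $h=0$. A root contributes at most $S^{-h-t}n^{h\eta+t\ell}\le n^{2\delta(h+t)}$. Hence
$$\sum_{|\alpha|\le D}\mathbb E\,b_\alpha^2\ \le\ \mathbb E\tau^2\sum_{k=1}^{D}\big((CD)^C\,n^{2\delta-\epsilon}\big)^k.$$
The constants $C$ and $\epsilon$ do not depend on $\delta$. For small $\delta$, the right side is therefore $o(\mathbb E\tau^2)$, uniformly over the targets.

Apply Lemma 5 to each pair of targets for one hidden vector. The values $\mathbb E\tau^2$ sum to $1-1/S$ over the ordered pairs. Averaging over $\mathcal G$ proves the theorem with $c_0=\delta/4$. ∎

### 6.3 Proof of Corollary 1

Here $\eta(c)=1-\ell(c)$.

(a) Let $\ell(c)>0$, and put $c$ on both ends of a path with two edges. Say $c$ belongs to population 1; the other case is the same. With equal thresholds, the coefficient of this word is $\mathbb E\,\varphi_q(z')^2$, where
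$$\varphi_q(z')=\mathbb E_z[(c^Tz)F_q(z-z')].$$
This is the derivative along $c$ of the Gaussian convolution of $F_q$, evaluated at $-z'$. Gaussian convolution is injective on bounded functions. So if all $\varphi_q$ vanished, the link would be invariant along $c$, contrary to minimality.

The word is therefore visible, and its total price is $1$. Its connected subgraphs have exponents $\nu$, $\mu$ and $2\mu-\nu$, which all exceed $1$.

(b) We have $\mu^*<\nu$, so by monotonicity we may assume $\mu<\nu$. Enlarging a connected graph then lowers its exponent. Hence it suffices to take $H$ connected and $H'=H$ in (3). Connected patterns with two or more edges have $\mu_H\le2\mu-\nu$.

Let $t$ be the larger of the two levels. By symmetry, both assumed words can be chosen with a head of level $t$. This bounds the supremum in (3) from below by the maximum displayed next, with equality when both levels equal $t$. Thus
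$$\Gamma=\inf_{0<t\le1/2}\max\{2\mu-\nu-1+t,\ \ \mu-1-(k-2)t\}.$$
This expression is strictly increasing in $\mu$ and vanishes at $\mu^*$.

For existence, let $y\in\{\pm1\}$ have conditional mean $h((z+z')/\sqrt2)$, where $h$ is orthogonal to all polynomials of degree below $k$. No word shorter than $k$ is then visible on an edge. The hypotheses hold if
$$\mathbb E[h\,\mathrm{He}_k]\ne0\quad\text{and}\quad\mathbb E[z\,\bar h(z)^2]\ne0,\qquad\text{where }\bar h(z)=\mathbb E[y\mid z].$$
Both conditions are scale invariant and open in $L^2$, and both hold for $h=\mathrm{He}_k+\mathrm{He}_{k+1}$. Bounded functions are dense in every closed subspace of finite codimension. So the conditions also hold for some admissible $h$ with $|h|\le1$. ∎

### 6.4 Proof of Corollary 2

By rotation invariance, $\mathbb E[y\,zz'^T]$ is a nonzero multiple of the identity. So an edge carrying $c$ and $c'$ is visible whenever $c^Tc'\ne0$. Let $K$ be the self-adjoint operator with kernel $g(z^Tz')$. A path of length $2l$ with $c$ on both ends has coefficient $\|K^l(c^Tz)\|_2^2>0$ against the product of its labels. So it is visible too.

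*Sufficiency.* Given $\ell$, take $c$ of positive level, and take $c'$ in the other basis with $c^Tc'\ne0$. A vertex or an edge that carries at most one letter of positive price has positive surplus, since $\nu_i,\mu>\sigma_i$. This settles the case $\ell(c')=0$. Otherwise both populations have a vector of positive level, and there are three cases.

- Suppose $\chi_i=\kappa_i$ for both $i$. Use the edge. By (2), one of the two choices of head gives total price at most $\kappa_1+\kappa_2<\mu$.
- Suppose $\chi_1=\kappa_1$ and $\chi_2=\nu_2/2$. Use the path with two edges and ends in population 1. Its price is at most $2\kappa_1<2\mu-\nu_2$. The mirror case is the same.
- Suppose $\chi_i=\nu_i/2$ for both $i$. Use a long even path with ends in a population $i$ with the smaller $\nu_i$. By (1), its proper subpaths have surplus at least $\nu_i-\sigma_i$. The surplus of the whole path grows with its length.

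These bounds are uniform in $\ell$, so $\Gamma>0$.

*Necessity.* Suppose first that $\nu_i<\sigma_i$ or $\mu<\sigma_i$. Give population $i$ a small constant level, and the other population level zero. The head of a visible word is not on an isolated vertex. That vertex, or an edge at it, has surplus bounded above by a negative constant.

Now suppose $\mu=\chi_1+\chi_2-\epsilon$ with $\epsilon>0$. Give population $i$ the level $\chi_i$, and put $a_i=\nu_i/2-\chi_i\ge0$. Then
$$\mu-\tfrac12(\nu_1+\nu_2)=-(a_1+a_2+\epsilon).$$
A visible word satisfies $\mathbb E[\mathrm{He}_w\prod_{e\in E}y_e]\ne0$ for some nonempty set $E$ of edges. If $E$ contains a cycle, then by (1) the cycle has surplus at most $-\epsilon$.

Otherwise $E$ contains a path of some length $j\ge1$ whose two ends have degree one in $E$. Flipping the sign of the latent vector at an end shows that this end carries a letter. If the ends lie in populations $i$ and $i'$, then by (1) and (2) the path has surplus at most
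$$-j(a_1+a_2+\epsilon)+a_i+a_{i'}\le-\epsilon,$$
where we used that $i\ne i'$ when $j=1$. Hence $\Gamma<0$. ∎
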